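# From sparse models to spiral priors, the sharp trade-off between identifiability and stability for generalized projected gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for generalized projected gradient descent (GPGD) improve as the restricted Lipschitz constant $\beta$ of the projection decreases to $1$. A learned prior can lower $\beta$ by enlarging its set of fixed points, which then takes more measurements to identify. We determine this trade-off over all priors whose fixed points approximate, within $\rho$, the nonnegative $k$-sparse vectors of the unit ball of $\mathbb R^N$. As $\beta\to1$, up to factors of lower order, the least number of measurements is the one required by the sparsity
$$k\exp\Big(\frac{\kappa\arccos\rho}{\sqrt{\beta^2-1}}\Big),\qquad \kappa=0.8047\ldots$$
Priors that attain it bend each coordinate along a logarithmic spiral.

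We deduce the exact reach of the convergence condition $\delta\beta<1$. Over all accurate priors, measurement operators and back-projections, it can be met with $(1.5979\ldots+o(1))N/\log^2(N/k)$ measurements, and not with fewer. We also construct exactly idempotent $\beta$-Lipschitz auto-encoders that fix every $k$-sparse vector, and we prove a lower bound for arbitrary databases.

## 1 Introduction

An unknown $\hat x\in\mathbb R^N$ is to be estimated from $m<N$ observations
$$y=A\hat x+e, \tag{1}$$
with $A$ linear and $e$ a perturbation. Prior knowledge is supplied by a map $P$ onto a set $\Sigma$ of plausible signals. This map may be a thresholding operator, an auto-encoder or a denoiser. Generalized projected gradient descent alternates it with a correction of the residual:
$$x_{n+1}=P(x_n)-\mu L(AP(x_n)-y). \tag{2}$$
Here $\mu$ is a step size and $L\in\mathbb R^{N\times m}$ is a back-projection.

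Joundi, Traonmilin and Aujol [1], building on [2, 3], prove stable linear recovery under the condition $\delta\beta<1$. The number $\delta$ is a restricted isometry constant of $\mu LA$ on $\Sigma$, and $\beta$ is the restricted Lipschitz constant of $P$. All their error constants decrease with $\beta$. This motivates training $P$ to be idempotent [1] and to have a small restricted Lipschitz constant [3]. Whether the two regularizations can be combined is left as a question in [1].

Any compressive use of this theory needs $\beta$ close to $1$. Indeed, a matrix $B$ of rank $m$ satisfies $\|I-B\|_F^2\ge N-m$, so $\delta^2\ge1-m/N$ as soon as $\Sigma$ contains the $1$-sparse vectors. With the constant $1.618$ of hard thresholding, the condition asks for $m>0.618N$. The usual count $m\asymp k\log(N/k)$, quoted in [1, Appendix D], gives $\delta<1$ but does not give $\delta\beta<1$.

A learned prior has a freedom that thresholding lacks: its set of fixed points may be larger than the data model. A larger set allows a smaller $\beta$, and it is harder to identify. In this paper, we find the best possible exchange between these two effects. The bounds apply to every prior, whatever its architecture or training loss.

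### 1.1 Contributions

In Section 3, we give matching upper and lower bounds for the trade-off between the number of measurements, the restricted Lipschitz constant and the model error. The data model is the set of bounded nonnegative sparse vectors. The cost is exponential in $(\beta^2-1)^{-1/2}$, and we obtain the exact constant in the exponent.

In Section 4, we deduce the sharp number of measurements at which $\delta\beta<1$ can hold. It is sublinear in $N$, but only by a squared logarithm. We also show that, with a different analysis, GPGD does recover from the number of measurements found in Section 3.

In Section 5, we turn to deep projective priors. We construct idempotent, globally $\beta$-Lipschitz auto-encoders that fix all signed sparse vectors exactly. Their latent dimension is optimal up to the constant in the exponent. We then give a lower bound for a general database.

### 1.2 Related work

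The restricted Lipschitz constant was introduced in [2], where it is minimized over the projections onto a fixed model. It has since been used for learned priors [1, 3], diffusion priors [4] and regularization by denoising [5]. Idempotent regularization comes from generative modeling [6]. These works give sufficient conditions for a given set $\Sigma$. We are not aware of earlier bounds that optimize over $\Sigma$.

With the orthogonal projection, projected gradient descent succeeds under the classical restricted isometry property [7, 8]. Our lower bounds do not contradict this, since they concern projections with $\beta$ near $1$. Proposition 4.1 adapts the dual-norm argument of these works. Liu and Barber [9] study thresholding to an enlarged sparsity level and find a polynomial cost. Their inequality is tested only against the smaller model. The restricted Lipschitz property must also hold at the added fixed points, and this makes the cost exponential.

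Cohen, DeVore, Petrova and Wojtaszczyk [10] obtain Lipschitz encoders and decoders from random projections and Kirszbraun's theorem, without idempotence. We use the same two tools. The outer extension theorem of Mahabadi, Makarychev, Makarychev and Razenshteyn [11] yields idempotent maps with a Lipschitz constant close to $3$ if extra coordinates are allowed. They also use a planar logarithmic spiral to extend near-isometries of the line, with distortion $1+\Theta(\log^{-2}(1/\varepsilon))$. This is the one-dimensional precedent for our spiral and for the squared logarithm.

Lemma 3.1 is a quantitative form of Michael's paraconvexity [12]. The coordinatewise map $u\log|u|$, which is the first-order term of our construction, is classical in the study of twisted sums [13] and approximately convex sets [14].

## 2 Notations, definitions and known results

The norm $\|\cdot\|$ is Euclidean. For a random vector $Y$, we set $\operatorname{sd}(Y)=(\mathbb E\|Y-\mathbb EY\|^2)^{1/2}$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise. We write $\Sigma_k$ for the set of $k$-sparse vectors, and
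$$\mathcal M_k=\{x\in\Sigma_k:\ x\ge0,\ \|x\|\le1\}.$$

**Definition 2.1 (Prior).** Let $\beta\ge1$. A *$\beta$-prior* is a set $\Sigma\subset\mathbb R^N$ with a map $P:\mathbb R^N\to\Sigma$ such that
$$\|P(z)-x\|\le\beta\|z-x\|\qquad(z\in\mathbb R^N,\ x\in\Sigma).$$
Its *model error* is $\sup_{x\in\mathcal M_k}\operatorname{dist}(x,\Sigma)$. Throughout the paper,
$$a:=\sqrt{\beta^2-1}.$$

This is the restricted Lipschitz property of [2]. It implies that $P$ is idempotent and that $\Sigma$ is its set of fixed points, which is closed. Every idempotent $\beta$-Lipschitz map is a $\beta$-prior.

**Definition 2.2 (Restricted isometry constant [1, 2]).** For a square matrix $B$, $\delta_\Sigma(B)$ is the least $\delta$ such that $\|(I-B)u\|\le\delta\|u\|$ on $\Sigma-\Sigma$.

If $\delta=\delta_\Sigma(\mu LA)$ satisfies $\delta\beta<1$, the proof of [1, Theorem 3.1] gives
$$\|x_n-\hat x\|\le(\delta\beta)^n\|x_0-P(\hat x)\|+\frac{\|\mu Le\|}{1-\delta\beta}+\Big(1+\frac{\|\mu LA\|_{\rm op}}{1-\delta\beta}\Big)\|P(\hat x)-\hat x\|. \tag{3}$$
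That proof does not use homogeneity of $\Sigma$, and we do not assume it.

**Definition 2.3 (Identifiability).** A map $\Psi:\Sigma\to\mathbb R^m$, with $m\ge1$, has *distortion at most $\Lambda$* if, after a rescaling,
$$\|x-x'\|\le\|\Psi(x)-\Psi(x')\|\le\Lambda\|x-x'\|\qquad(x,x'\in\Sigma).$$
We write $m^\star(N,k,\beta,\rho)$ for the least $m$ such that some $\beta$-prior with model error at most $\rho$ admits a linear map into $\mathbb R^m$ of distortion at most $2$.

The whole of $\Sigma$ matters here, because any point of $\Sigma$ that matches the observations is stationary for (2).

We say that a set has *complexity at most $d$*, with $d\ge1$, if it lies in a union of at most $\exp(d)$ linear subspaces of dimension at most $d$. The set $\Sigma_s$ has complexity at most
$$h(s):=s\,(1+\log(N/s))\quad(0<s\le N),\qquad h(s):=N\quad(s>N).$$
The function $h$ is nondecreasing, and $h(\lambda s)\le\lambda h(s)$ for $\lambda\ge1$.

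We use the standard embedding theorem for unions of subspaces (see [15] for the argument). Let $0<\zeta<1$ and $m\ge Cd/\zeta^2$. Let $A$ have independent $\mathcal N(0,1/m)$ entries, or be $\sqrt{N/m}$ times a uniformly random matrix with orthonormal rows. Then, with probability at least $1-\exp(-d)$,
$$|\langle Au,Av\rangle-\langle u,v\rangle|\le\zeta\|u\|\|v\| \tag{4}$$
whenever $u$ and $v$ lie in a sum of four of the subspaces.

## 3 The sharp trade-off between identifiability, stability and model error

The answer involves the constant
$$\kappa:=\max_{q>1}\frac{\log q}{\sqrt{q-1}}=0.8047\ldots,$$
where the maximum is attained at $q_\star=4.9215\ldots$

**Theorem 3.1.** Let $\rho\in(0,1)$ and $\varepsilon>0$. There is $\beta_0>1$, depending only on $\rho$ and $\varepsilon$, such that for all $\beta\in(1,\beta_0]$ and all $1\le k\le N$,
$$\mathrm e^{-\varepsilon/a}\,h(s_\beta)\le m^\star(N,k,\beta,\rho)\le \mathrm e^{\varepsilon/a}\,h(s_\beta),\qquad s_\beta:=k\exp\Big(\frac{\kappa\arccos\rho}{\sqrt{\beta^2-1}}\Big).$$

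A prior with constant $\beta$ thus makes a $k$-sparse problem as expensive as an $s_\beta$-sparse one. For small model error, the factor $s_\beta/k$ is about $\exp(1.264/a)$. Accepting a fixed model error changes only the constant in the exponent.

Both bounds start from a description of priors in terms of barycenters.

**Lemma 3.1.** (a) For any $\beta$-prior and any finitely supported random vector $Y$ in $\Sigma$,
$$\|P(\mathbb EY)-\mathbb EY\|\le a\operatorname{sd}(Y).$$

(b) Let $\Omega\subset\mathbb R^M$ be compact and convex, let $\Omega_0\subset\Omega$, and let $\Phi:\Omega\to\Sigma$ be continuous with $\Phi(\Omega_0)=\Sigma$. Suppose that every finitely supported $W$ in $\Omega_0$ satisfies
$$\|\Phi(\mathbb EW)-\mathbb E\Phi(W)\|\le a\operatorname{sd}(\Phi(W)).$$
Then there is a map $P$ such that $(\Sigma,P)$ is a $\beta$-prior.

The lower bound comes from repeated averaging. Averaging $q$ independent fixed points multiplies the sparsity by $q$. By part (a), projecting the average back onto $\Sigma$ turns it by an angle of at most about $a\sqrt{q-1}$. The set $\Sigma$ therefore stays correlated with denser and denser vectors until these angles add up to $\arccos\rho$. The bound also covers nonlinear maps such as encoders.

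**Proposition 3.1.** Let $\rho\in(0,1)$ and $\varepsilon>0$. There is $c=c(\rho,\varepsilon)>0$ with the following property. If $0<a\le c$, and a $\beta$-prior with model error at most $\rho$ admits a map into $\mathbb R^m$ of distortion at most $\Lambda$, then
$$m\log(2\Lambda)\ge c\,h\big(k\,\mathrm e^{(\kappa\arccos\rho-\varepsilon)/a}\big).$$

The upper bound spends the angle at exactly this rate. A coordinate of amplitude $u$ is stored as a point $u\mathrm e^{i\theta(u)}$ of a logarithmic spiral. Its real part stays on the coordinate axis. Its imaginary part is sent, by a random sketch, to a small subspace shared by all coordinates. Small coordinates are purely imaginary, so the dense part of an average adds no dimension.

**Proposition 3.2.** Let $\rho\in[0,1)$, $\varepsilon>0$ and $p\ge1$. If $a>0$ is small enough in terms of these three numbers, then for all $k\le N$ there is a $\beta$-prior with model error at most $\rho+a^p$ and complexity at most
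$$\mathrm e^{\varepsilon/a}\,h\big(k\,\mathrm e^{\kappa\arccos\rho/a}\big).$$

The lemma and the theorem are proved in Appendix A, and the propositions in Appendices B and C.

## 4 The measurement threshold for GPGD with generalized back-projections

A small $m$ forces $\delta$ towards $1$, so $\beta$ must approach $1$. By Theorem 3.1, this enlarges $\Sigma$, until no operator of rank $m$ can identify it. The next theorem locates the point where this happens. Set
$$c_\star:=\frac{\pi\kappa}{2},\qquad c_\star^2=1.5979\ldots$$

**Theorem 4.1.** Fix $\varepsilon\in(0,1)$ and $p\ge2$. Let $N$ be large enough, let $1\le k\le N^{1-\varepsilon}$ and $m\le N$, and write $\ell=\log(N/k)$.

1. If a $\beta$-prior with model error at most $\ell^{-p}$ satisfies $\delta_\Sigma(\mu LA)\beta<1$ for some $A\in\mathbb R^{m\times N}$, $L$ and $\mu$, then
$$m\ge(c_\star^2-\varepsilon)\,N/\ell^2 .$$
2. There is a $\beta$-prior with model error at most $\ell^{-p}$ for which the following holds. If
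$$m\ge(c_\star^2+\varepsilon)\,N/\ell^2,$$
$A$ is Gaussian, $L=A^+$ is its pseudo-inverse and $\mu=1$, then $\delta_\Sigma(LA)\beta\le1-c(\varepsilon)/\ell^2$ with probability tending to $1$.
3. If $c_\star^2+\varepsilon$ is replaced by a large absolute constant, statement 2 holds for an idempotent, globally $\beta$-Lipschitz map that fixes all of $\Sigma_k$.

Statement 1 applies in particular to every prior that fixes $\Sigma_k$. No regularization and no back-projection can bring guarantee (3) into the regime $m\asymp k\log(N/k)$.

Statement 2 shows that enlarging the prior does help, since the ratio $m/N$ now tends to $0$. For $p>2$, the model error term of (3) tends to $0$ as well.

In statement 3, the iteration map $x\mapsto(I-LA)P(x)+Ly$ is a strict contraction of $\mathbb R^N$ for every $y$. This rules out, for that prior, the late divergence and the oscillations measured in [1].

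The threshold is a limit of the condition $\delta\beta<1$. The algorithm itself can do better with the same $\beta$.

**Proposition 4.1.** Let $(\Sigma,P_0)$ be a $\beta$-prior of complexity at most $d$, with $1<\beta\le2$. There is a map $P$, independent of $A$, such that $(\Sigma,P)$ is a $\beta$-prior and the following holds. Let $m\ge Cd/a^2$, and let $A$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-\exp(-d)$, the iterates (2) with $L=A^T$ and $\mu=1$ satisfy
$$\|P(x_n)-x\|\le2^{-n}\|P(x_0)-x\|+\frac{64}{a}\|y-Ax\|$$
for all $y$, all $x_0$ and all $x\in\Sigma$.

The factor $a^{-2}$ is negligible against $\mathrm e^{\varepsilon/a}$. Hence GPGD recovers the fixed points of the priors of Proposition 3.2 from the number of measurements in Theorem 3.1. Both results of this section are proved in Appendix D.

## 5 The cost of idempotence for deep projective priors

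Neural networks are Lipschitz maps, while the projection given by Lemma 3.1 need not be continuous. The next result shows that exact idempotence is compatible with a global Lipschitz constant close to $1$ and with zero model error. It allows signed entries and unbounded amplitudes.

**Theorem 5.1.** For all $\beta\in(1,2]$ and $k\le N$, there are maps $E:\mathbb R^N\to\mathbb R^M$ and $F:\mathbb R^M\to\mathbb R^N$ such that
$$E\circ F=\mathrm{id},\qquad \operatorname{Lip}(E)\operatorname{Lip}(F)\le\beta,\qquad F(E(x))=x\quad(x\in\Sigma_k).$$
Both $M$ and the complexity of $F(\mathbb R^M)$ are at most $\mathrm e^{C/a}h(k)$.

The auto-encoder $P=F\circ E$ is a $\beta$-prior, and $E$ has distortion at most $\beta$ on its fixed points. By Proposition 3.1, the constant $C$ cannot be taken smaller than $c_\star$.

The exponential cost is not specific to sparsity.

**Theorem 5.2.** Consider a $\beta$-prior with $0<a\le c$ that admits a map into $\mathbb R^m$ of distortion at most $\Lambda$. Let $X$ be uniform on a finite database contained in $\Sigma$. Set $\sigma=\operatorname{sd}(X)>0$ and $R=\max\|X-\mathbb EX\|$, and let $\lambda_1$ be the largest eigenvalue of the covariance of $X$. Then
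$$m\log(2\Lambda)\ge c\min\Big\{\frac{\sigma^2}{\lambda_1},\ \frac{\sigma^2}{R^2\log(2N)}\exp\Big(\frac{5}{4a}\Big)\Big\}.$$

The first term is the effective rank of the covariance. Suppose that $R/\sigma$ is bounded. Once $\beta-1$ falls below a small multiple of $\log^{-2}N$, the fixed points need a number of measurements of the order of this linear dimension, however small the nonlinear dimension of the data may be. The proofs are in Appendices C.4 and B.3.

## 6 Conclusion

We determined the number of measurements needed to identify a projective prior as a function of its restricted Lipschitz constant and its model error. This gives the sharp threshold $c_\star^2N/\log^2(N/k)$ for the condition $\delta\beta<1$. It also shows that idempotence and a Lipschitz constant near $1$ can be imposed together, at the price of an exponential enlargement of the set of fixed points.

Some questions remain. The exact constant is established for bounded nonnegative sparse vectors. For the signed homogeneous model, our exponents match only up to a constant factor. Our projections come from existence theorems, and we bound neither their running time nor the size of a network that computes them.

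## A Proofs of Lemma 3.1 and Theorem 3.1

*Proof of Lemma 3.1.* (a) With $z=\mathbb EY$,
$$\|P(z)-z\|^2+\operatorname{sd}(Y)^2=\mathbb E\|P(z)-Y\|^2\le\beta^2\operatorname{sd}(Y)^2 .$$

(b) Fix $z$. For $w\in\Omega_0$, consider the compact set
$$K_w=\{v\in\Omega:\ \|\Phi(v)-\Phi(w)\|\le\beta\|z-\Phi(w)\|\}.$$
If $W$ is supported on $w_1,\dots,w_n\in\Omega_0$, the hypothesis gives
$$\mathbb E\|\Phi(\mathbb EW)-\Phi(W)\|^2\le(1+a^2)\operatorname{sd}(\Phi(W))^2\le\beta^2\,\mathbb E\|z-\Phi(W)\|^2 .$$
So $\mathbb EW$ belongs to some $K_{w_i}$. Hence $\operatorname{conv}\{w_1,\dots,w_n\}\subset\bigcup_iK_{w_i}$ for every finite family. By Fan's form of the Knaster–Kuratowski–Mazurkiewicz lemma [16], compact sets with this covering property have a common point $v$. Set $P(z)=\Phi(v)$. ∎

*Proof of Theorem 3.1.* Proposition 3.1, applied with $\varepsilon/2$, gives $m^\star\log4\ge c\,\mathrm e^{-\varepsilon/(2a)}h(s_\beta)$. This implies the lower bound for small $a$.

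For the upper bound, choose $\rho'<\rho$ with $\kappa(\arccos\rho'-\arccos\rho)\le\varepsilon/3$. For small $a$, Proposition 3.2 with parameters $(\rho',\varepsilon/3,1)$ gives a prior with model error at most $\rho$ and complexity at most $\mathrm e^{2\varepsilon/(3a)}h(s_\beta)$. Apply (4) with $\zeta=1/2$. ∎

## B Proofs of the lower bounds

### B.1 From correlation to dimension

Random vectors in this appendix are finitely supported. We write $\angle(Y,Z)$ for the angle between $Y-\mathbb EY$ and $Z-\mathbb EZ$ in $L^2$. Angles satisfy the triangle inequality. Moreover, if $\operatorname{sd}(Z)>0$ and $r<1$, then
$$\mathbb E\|Y-Z\|^2\le r^2\operatorname{sd}(Z)^2\quad\Longrightarrow\quad\angle(Y,Z)\le\arcsin r. \tag{5}$$

**Lemma B.1.** Suppose $\Sigma$ admits a map into $\mathbb R^m$ of distortion at most $\Lambda$. Let $Y$ take values in $\Sigma$. Let $Z$ be centered, with $\mathbb E\|Z\|^2=1$ and $\mathbb E\|Z\|^4\le4$. If $\cos\angle(Y,Z)\ge g>0$, there is a finite subset $\mathcal U$ of the unit ball such that
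$$\log|\mathcal U|\le C_g\,m\log(2\Lambda),\qquad \mathbb E\max_{u\in\mathcal U}\langle u,Z\rangle\ge c_g ,$$
where $C_g,c_g>0$ depend only on $g$.

*Proof.* Let $\tilde Y=(Y-\mathbb EY)/\operatorname{sd}(Y)$ and $K=32/g^2$. By the inequalities of Hölder and Chebyshev, the event $\|\tilde Y\|>K$ contributes at most $4^{1/4}K^{-1/2}=g/4$ to $\mathbb E\langle\tilde Y,Z\rangle$.

Take a maximal $g/4$-separated family among the remaining values of $\tilde Y$. Comparing volumes in $\mathbb R^m$ shows that it has at most $(1+16K\Lambda/g)^m$ elements. After adding $0$ to the family, the expected maximum of $\langle u,Z\rangle$ over it is at least $g/2$. Divide the family by $K$. ∎

### B.2 Proof of Proposition 3.1

We choose $\gamma>0$ small in terms of $\rho$ and $\varepsilon$, and then $a$ small in terms of $\gamma$. If $\gamma N<1$, the claim follows from $m\ge1$. If $k>\gamma N\ge1$, we replace $k$ by $\lfloor\gamma N\rfloor$, and the resulting bound is already of order $N$. So we assume $k\le\gamma N$.

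**Step 1: a family of fixed points.** Set $s_0=k$ and $s_{j+1}=\lceil q_\star s_j\rceil$. We only use levels with $s_j\le\gamma N$. For each $T\subset\{1,\dots,N\}$ of size $k$, choose $Y_T\in\Sigma$ within $\rho$ of $k^{-1/2}\mathbf 1_T$. For a set $S$ of size $s_{j+1}$, define
$$\bar Y_S=\text{the average of }Y_T\text{ over }T\subset S,\ |T|=s_j,\qquad Y_S=P(\bar Y_S).$$
Let $Z_T$ be the unit vector in the direction of $\mathbf 1_T-\frac{|T|}N\mathbf 1$. Let $\theta_j=\angle(Y_T,Z_T)$, where $T$ is uniform of size $s_j$. By (5),
$$\theta_0\le\arcsin\big(\rho/\sqrt{1-\gamma}\big).$$

**Step 2: the effect of averaging.** Let $T\subset S$ be a uniform nested pair of sizes $s_j$ and $s_{j+1}$. Set
$$q_j=\frac{s_{j+1}(N-s_j)}{s_j(N-s_{j+1})}.$$
Then $q_\star\le q_j\le q_\star+1/s_j+C\gamma\le7$. We have
$$\mathbb E[Z_S\mid T]=q_j^{-1/2}Z_T,\qquad \operatorname{sd}(\bar Y_S)\le q_j^{-1/2}\operatorname{sd}(Y_T). \tag{6}$$
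The identity follows by computing each coordinate.

For the inequality, let $H_r$ be the averaging operator from functions of $r$-sets to functions of $(r+1)$-sets. Then
$$H_r^*H_r=\frac{(N-r)I+\mathrm{Adj}}{(r+1)(N-r)},$$
where $\mathrm{Adj}$ is the adjacency matrix of the Johnson graph. Its second eigenvalue is $(r-1)(N-r-1)-1$ [17, §9.1]. So the squared norm of $H_r$ on centered functions is $\frac{r(N-r-1)}{(r+1)(N-r)}$. The product of these numbers over $s_j\le r<s_{j+1}$ is $1/q_j$.

**Step 3: the angle lost at one level.** Suppose $\theta_j\le\pi/2-\gamma$. By (6),
$$\mathbb E\langle\bar Y_S,Z_S\rangle=q_j^{-1/2}\operatorname{sd}(Y_T)\cos\theta_j>0 .$$
Write $\operatorname{sd}(Y_T)=\tau\sqrt{q_j}\operatorname{sd}(\bar Y_S)$, so that $\tau\ge1$. Then $\cos\angle(\bar Y_S,Z_S)=\tau\cos\theta_j$. Hence $\tau\le1/\sin\gamma$, and since $|\arccos'|\ge1$,
$$\angle(\bar Y_S,Z_S)\le\theta_j-(\tau-1)\sin\gamma .$$
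Lemma 3.1(a), applied conditionally on $S$, gives
$$\mathbb E\|Y_S-\bar Y_S\|^2\le a^2\big(\operatorname{sd}(Y_T)^2-\operatorname{sd}(\bar Y_S)^2\big)=a^2(q_j\tau^2-1)\operatorname{sd}(\bar Y_S)^2 .$$
With (5), we obtain
$$\theta_{j+1}\le\theta_j-(\tau-1)\sin\gamma+\arcsin\big(a\sqrt{q_j\tau^2-1}\big).$$
For small $a$, the derivative of the last term on $1\le\tau\le1/\sin\gamma$ is at most $4a\le\sin\gamma$. The right-hand side is therefore largest at $\tau=1$, and
$$\theta_{j+1}\le\theta_j+\arcsin\big(a\sqrt{q_j-1}\big). \tag{7}$$

**Step 4: summing over levels.** We have $\sum_j1/s_j\le2$. As long as $ja\le1$ and the previous angles are at most $\pi/2-\gamma$, inequality (7) yields
$$\theta_j\le\arcsin\rho+ja\sqrt{q_\star-1}+K\gamma,$$
where $K$ depends only on $\rho$. Let $j$ be the largest integer such that
$$s_j\le\gamma N\qquad\text{and}\qquad ja\sqrt{q_\star-1}\le\arccos\rho-(K+1)\gamma .$$
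By induction, $\theta_j\le\pi/2-\gamma$. By maximality of $j$, and since $s_j\ge kq_\star^j$, the size $s:=s_j$ satisfies
$$s\ge\tfrac16\min\big\{\gamma N,\ k\,\mathrm e^{\kappa(\arccos\rho-(K+1)\gamma)/a}\big\}. \tag{8}$$

**Step 5: counting.** Let $T$ be uniform of size $s$, and let $\nu=s/N$. The coordinates of $\mathbf 1_T$ are negatively associated [18]. So, for $u$ of constant sign, $\mathbb E\exp\langle u,\mathbf 1_T\rangle$ is at most its value for independent Bernoulli$(\nu)$ coordinates. For such a coordinate $B$, the Kearns–Saul inequality [19] gives
$$\mathbb E\,\mathrm e^{t(B-\nu)}\le\exp\Big(\frac{t^2}{4\log((1-\nu)/\nu)}\Big).$$
Splitting a general $u$ by signs and using the Cauchy–Schwarz inequality, we get
$$\mathbb E\exp\langle u,\mathbf 1_T-\nu\mathbf 1\rangle\le\exp\Big(\frac{\|u\|^2}{2\log((1-\nu)/\nu)}\Big).$$
Hence every finite subset $\mathcal U$ of the unit ball satisfies
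$$\mathbb E\max_{u\in\mathcal U}\langle u,Z_T\rangle\le C\sqrt{\log|\mathcal U|/h(s)} .$$
Lemma B.1 with $g=\sin\gamma$ now gives $m\log(2\Lambda)\ge c(\gamma)h(s)$. Together with (8), this proves the proposition. ∎

### B.3 Proof of Theorem 5.2

Set $Y_0=X$. Given $Y_j$, let $\bar Y_j$ be the mean of five independent copies of it, and let $Y_{j+1}=P(\bar Y_j)$. Then $Y_j$ is a function of $n=5^j$ independent samples $X_i$. Let
$$Z_j=\frac1{\sigma\sqrt n}\sum_{i\le n}\tilde X_i,\qquad \tilde X_i=X_i-\mathbb EX .$$
By independence, $\angle(\bar Y_j,Z_{j+1})=\angle(Y_j,Z_j)$. Lemma 3.1(a), applied to the empirical distribution of the five copies, gives
$$\mathbb E\|Y_{j+1}-\bar Y_j\|^2\le\tfrac45a^2\operatorname{sd}(Y_j)^2=4a^2\operatorname{sd}(\bar Y_j)^2 .$$
So $\angle(Y_j,Z_j)\le j\arcsin(2a)$ by (5).

Take $j=\lceil5/(4a\log5)\rceil$, so that $n\ge\exp(5/(4a))$. Since $5/(2\log5)<1.554$, the angle is at most $1.56<\pi/2$ for small $a$.

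If $n<R^2/\sigma^2$, the claim follows from $m\ge1$. Otherwise $\mathbb E\|Z_j\|^4\le3+R^2/(n\sigma^2)\le4$, and Lemma B.1 provides a set $\mathcal U$. By symmetrization and the maximal inequality for Rademacher sums,
$$c\le\mathbb E\max_{u\in\mathcal U}\langle u,Z_j\rangle\le\frac{2}{\sigma\sqrt n}\Big(2\log|\mathcal U|\ \mathbb E\Big\|\sum_i\tilde X_i\tilde X_i^T\Big\|_{\rm op}\Big)^{1/2}.$$
The matrix Chernoff inequality [20, Theorem 5.1.1] bounds the last expectation by $2n\lambda_1+R^2\log N$. Rearranging gives the claim. ∎

## C Proofs of the upper bounds

### C.1 A sketch with an auxiliary subspace

Both constructions use an integer $s\ge k$ and a small tolerance $\zeta>0$. Set $\bar s=\lceil s/\zeta^2\rceil$ and $M=\lceil Ch(\bar s)/\zeta^2\rceil$. A set of indices is called *small* if it has at most $\bar s$ elements.

If $M>\zeta^2N/2$, we use the identity map on $\mathbb R^N$ as the prior. Its dimension and its complexity are $N\le C\zeta^{-6}h(s)$.

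Otherwise, (4) provides an isometry $J:\mathbb R^M\to\mathbb R^N$ such that $G=\sqrt{N/M}\,J^T$ satisfies (4) on every set of $4\bar s$ coordinates. In particular, $\|J^Tv\|\le\zeta\|v\|$ when $v$ has small support. Define a real-linear map $Q:\mathbb C^N\to\mathbb R^N$ by
$$Qv=\operatorname{Re}v+JG\operatorname{Im}v .$$
It satisfies $\|Qv\|\le(1+C\zeta)\|v\|$ when $v$ has small support.

Let $D$ be a $6$-Lipschitz map from a subset of $\mathbb R^M$ to $\Sigma_s$. Define the coordinates
$$t(w)=G^Tw+(I-G^TG)D(w).$$
For $\omega=w-w'$ and any small set $S$, (4) gives
$$\|(t(w)-t(w')-G^T\omega)_S\|\le C\zeta\|\omega\|,\qquad\|(t(w)-t(w'))_S\|\le(1+C\zeta)\|\omega\|. \tag{9}$$
Set $\xi=(t(w)-t(w'))_S$. If $v\in\mathbb C^N$ is supported on $S$ and $\|v\|\le C\|\omega\|$, then
$$\|J\omega+Qv\|^2=\|\omega\|^2+\|v+i\xi\|^2-\|\xi\|^2+O(\zeta)\|\omega\|^2 . \tag{10}$$
Indeed, up to the stated error, the left-hand side equals $\|\operatorname{Re}v\|^2+\|\omega+G\operatorname{Im}v\|^2$. By (4) and (9), this equals $\|\omega\|^2+\|v\|^2+2\langle\xi,\operatorname{Im}v\rangle$ up to the same error.

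Our decoders have the form $F(w)=Jw+Qv(w)$, with $v(w)$ an $s$-sparse vector. Their range lies in $\Sigma_s+\operatorname{range}(J)$. So in all cases, the latent dimension and the complexity are at most
$$C\zeta^{-6}h(s). \tag{11}$$

### C.2 Barycenters of a spiral

**Lemma C.1.** Let $\Theta:\mathbb R\to\mathbb R$ be smooth, with $|\Theta'|\le1$ and $\Theta''$ bounded. For $b>0$, set $\varphi(u)=u\,\mathrm e^{i\Theta(b\log u)}$ for $u>0$, and $\varphi(0)=0$. Every finitely supported $U\ge0$ satisfies
$$|\mathbb E\varphi(U)-\varphi(\mathbb EU)|\le(\kappa b+C_\Theta b^2)\operatorname{sd}(U).$$

*Proof.* We may assume $\mathbb EU>0$. Set $Z=U/\mathbb EU$ and $\sigma=\operatorname{sd}(Z)$. A Taylor expansion of $\mathrm e^{i\Theta}$ at $b\log\mathbb EU$ gives
$$\frac{|\mathbb E\varphi(U)-\varphi(\mathbb EU)|}{\mathbb EU}\le b\,|\mathbb E Z\log Z|+C_\Theta b^2\,\mathbb EZ\log^2Z .$$
By Jensen's inequality,
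$$0\le\mathbb EZ\log Z\le\log\mathbb EZ^2=\log(1+\sigma^2)\le\kappa\sigma .$$
It remains to check that $\mathbb EZ\log^2Z\le C\sigma$. If $\sigma\le1$, use $Z\log^2Z\le(Z-1)^2$. If $\sigma>1$, use $Z\log^2Z\le C(1+Z^{3/2})$ and $\mathbb EZ^{3/2}\le(\mathbb EZ\,\mathbb EZ^2)^{1/2}=\sqrt{1+\sigma^2}$. ∎

### C.3 Proof of Proposition 3.2

**Step 1: parameters.** Let $\theta_0=\arcsin\rho$, and let $\gamma>0$ be small in terms of $\varepsilon$. Fix a smooth $\Theta$ with $|\Theta'|\le1$, equal to $\pi/2$ on $(-\infty,\gamma/2]$ and to $\theta_0$ on $[\arccos\rho+\gamma,\infty)$. Set
$$b=\frac{(1-\gamma)a}{\kappa},\qquad\zeta=a^{p+1},\qquad u_1=\mathrm e^{(\arccos\rho+\gamma)/b},\qquad R=\frac{ku_1}{\zeta},\qquad s=\lceil3R\rceil .$$
For small $a$, the bound (11) is at most the announced complexity.

With $\varphi$ as in Lemma C.1, define
$$\chi(u)=\varphi(u+1)-i(u+1)\quad(u\ge-1),\qquad\chi(u)=0\quad(u<-1).$$
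For small $a$, this function is $3$-Lipschitz and vanishes on $(-\infty,1]$. We apply it coordinatewise.

**Step 2: the latent domain.** Consider the convex function and the compact convex set
$$f(w)=\min_x\Big\{\tfrac12\|w-Gx\|^2+\|x\|_1\Big\},\qquad\Omega=\{f\le R\}.$$
A vector $x$ is a minimizer if and only if $r=w-Gx$ satisfies $G^Tr\in\partial\|x\|_1$. In that case $r$ is the projection of $w$ onto the convex set $\{\|G^Tr\|_\infty\le1\}$, so $Gx=w-r$ is a $1$-Lipschitz function of $w$.

Let $w\in\Omega$. If a minimizer had $s$ nonzero entries, we would get $s\le(1+\zeta)\|r\|^2\le2(1+\zeta)R$, which is false. By (4), the minimizer $D(w)$ is therefore unique, $s$-sparse and $2$-Lipschitz on $\Omega$.

The associated coordinates are $t(w)=D(w)+G^Tr$, and $D(w)$ is the soft thresholding of $t(w)$ at level $1$. In particular, $\chi(t(w))$ is $s$-sparse. The negative part of $D(w)$ is $D_-(w)=(-1-t(w))_+$. Define
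$$\Omega_0=\{w\in\Omega:\ t(w)\ge-1\},\qquad\mathcal R(w)=w+GD_-(w).$$
The positive part of $D(w)$ satisfies the optimality condition at $\mathcal R(w)$, with the same residual $r$ and an objective value that is no larger. So $\mathcal R$ maps $\Omega$ continuously into $\Omega_0$, and it is the identity on $\Omega_0$. Set
$$F(w)=Jw+Q\chi(t(w)),\qquad\Phi=F\circ\mathcal R,\qquad\Sigma=F(\Omega_0).$$
By (9), $F$ is $C$-Lipschitz on $\Omega$. We have $|\varphi(u)-\varphi(u')|\ge|u-u'|$. So (10), with $S$ the union of the two supports, gives
$$\|F(w)-F(w')\|\ge(1-C\zeta)\|w-w'\|\qquad(w,w'\in\Omega_0). \tag{12}$$

**Step 3: the restricted Lipschitz constant.** Let $W$ be finitely supported in $\Omega_0$. Set $\bar w=\mathbb EW\in\Omega$, $\sigma=\operatorname{sd}(W)$ and $\bar t=\mathbb Et(W)$. For every small $S$, (9) gives
$$\|(t(\bar w)-\bar t)_S\|\le C\zeta\sigma,\qquad\operatorname{sd}(t(W)_S)\le(1+C\zeta)\sigma. \tag{13}$$
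Since $\bar t\ge-1$, it follows that $\|D_-(\bar w)\|\le C\zeta\sigma$. Hence $\|\Phi(\bar w)-F(\bar w)\|\le C\zeta\sigma$.

Next, $F(\bar w)-\mathbb EF(W)=Qv$, where
$$v=\mathbb E\big[\chi(t(\bar w))-\chi(t(W))\big].$$
The vector inside this expectation is $2s$-sparse and has norm at most $C\|W-\bar w\|$. So $\|v\|_1\le C\sqrt s\,\sigma$.

Sort the entries of $v$ by decreasing modulus and cut them into blocks of size $\bar s$. Let $S$ be the first block. The norms of the other blocks add up to at most $\|v\|_1/\sqrt{\bar s}\le C\zeta\sigma$.

On $[-1,\infty)$, the function $\chi(u)$ differs from $\varphi(u+1)$ by an affine function. Lemma C.1 in each coordinate, together with (13), gives
$$\|v_S\|\le(\kappa b+C_\Theta b^2)\operatorname{sd}(t(W)_S)+C\zeta\sigma .$$
By (12), $\sigma\le(1+C\zeta)\operatorname{sd}(\Phi(W))$. Collecting these estimates, for small $a$,
$$\|\Phi(\mathbb EW)-\mathbb E\Phi(W)\|\le\big((1-\gamma)a+C_\Theta'a^2\big)\operatorname{sd}(\Phi(W))\le a\operatorname{sd}(\Phi(W)).$$
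By Lemma 3.1(b), $\Sigma$ carries a $\beta$-prior. So does every dilate of $\Sigma$.

**Step 4: the model error.** Let $x\in\mathcal M_k$. Set $\Gamma=R/\sqrt k$ and $w=\Gamma Gx$. Then $f(w)\le\Gamma\|x\|_1\le R$, so $w\in\Omega$. We have
$$t(w)-\Gamma x=(I-G^TG)(D(w)-\Gamma x),\qquad\|D(w)\|\le2\|w\|\le C\Gamma .$$
Hence $\|(t(w)-\Gamma x)_S\|\le C\zeta\Gamma$ for every small $S$. Since $x\ge0$, this also gives $\|D_-(w)\|\le C\zeta\Gamma$.

For $u\ge0$, we have $|\chi(u)-(\mathrm e^{i\theta_0}-i)u|\le Cu_1$, and the difference vanishes at $u=0$. As $\sqrt k\,u_1=\zeta\Gamma$, the vector $\chi(t(w))-(\mathrm e^{i\theta_0}-i)\Gamma x$ has small support and norm at most $C\zeta\Gamma$. Therefore
$$\big\|\Gamma^{-1}\Phi(w)-(\cos\theta_0\,x+\sin\theta_0\,JGx)\big\|\le C\zeta .$$
The vectors $x$ and $JGx$ are orthogonal and of equal length, up to a relative error $C\zeta$. So the point $\Gamma^{-1}\cos\theta_0\,\Phi(w)$ is within $\sin\theta_0+C\zeta\le\rho+a^p$ of $x$. The dilate $\Gamma^{-1}\cos\theta_0\,\Sigma$ is the required prior. ∎

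### C.4 Proof of Theorem 5.1

We use the setting of C.1 with $b=ca$, $\zeta=b^2$ and $s=\lceil5k\,\mathrm e^{\pi/b}\rceil$. The bound (11) is then at most $\mathrm e^{C/a}h(k)$. The new ingredient is a spiral whose scale shrinks to $0$ near the model. We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

**Step 1: the decoder.** Extend $Gx\mapsto x$ from $G\Sigma_k$ to a $2$-Lipschitz map on $\mathbb R^M$. Compose it with the map that soft thresholds $z$ at level $\operatorname{dist}(z,\Sigma_k)/\sqrt k$. This second map fixes $\Sigma_k$ and has $2k$-sparse values. It is $3$-Lipschitz, because the level is $k^{-1/2}$-Lipschitz and two outputs involve at most $4k$ coordinates. We take the composition as $D$. Then $t(Gx)=x$ for $x\in\Sigma_k$.

Set $\lambda(w)=\operatorname{dist}(w,G\Sigma_k)/\sqrt k$, and let $x^w\in\Sigma_k$ attain the distance. By (9), for every small $S$,
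$$\|(t(w)-x^w)_S\|\le2\sqrt k\,\lambda(w). \tag{14}$$
For $u\ne0$, define
$$\theta(u,\lambda)=\min\{\pi/2,\ b\log_+(\lambda/|u|)\},\qquad\chi(u,\lambda)=u\,(\mathrm e^{i\theta(u,\lambda)}-i),$$
and set $\chi(0,\lambda)=0$. This function vanishes for $|u|\le\lambda\mathrm e^{-\pi/(2b)}$. By (14), the vector $\chi(t(w),\lambda(w))$ has at most $k+4k\,\mathrm e^{\pi/b}\le s$ nonzero entries. Set
$$F(w)=Jw+Q\chi(t(w),\lambda(w)).$$
For $x\in\Sigma_k$ we have $\lambda(Gx)=0$, so $F(Gx)=JGx+Q((1-i)x)=x$.

**Step 2: the distortion.** Take $w,w'$ with $\lambda:=\lambda(w)\le\lambda':=\lambda(w')$. Write $t=t(w)$, $t'=t(w')$ and $\omega=w-w'$. Let $S$ be the union of the supports of $\chi(t,\lambda)$ and $\chi(t',\lambda')$. Set $v=\chi(t,\lambda)-\chi(t',\lambda')$ and $\xi=(t-t')_S$. The identity
$$|u\mathrm e^{i\theta}-u'\mathrm e^{i\theta'}|^2=(u-u')^2+2uu'(1-\cos(\theta-\theta'))$$
gives
$$\big|\|v+i\xi\|^2-\|\xi\|^2\big|\le\sum_j|t_jt_j'|\,\big(\theta(t_j,\lambda)-\theta(t_j',\lambda')\big)^2. \tag{15}$$
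Here and below, sums run over $j\in S$ with $t_jt'_j\ne0$.

Let $\nu_j=\max\{\lambda,|t_j|\}$ and $l_j=\log_+(\lambda'/\nu_j)$. Changing first $\lambda$ and then $t_j$ shows that
$$|\theta(t_j,\lambda)-\theta(t_j',\lambda')|\le b\,l_j+b\,\big|\log|t_j/t_j'|\big| .$$
The second term is handled by $|t_jt_j'|\log^2|t_j/t_j'|\le(t_j-t_j')^2$.

For the first term, both $\log u$ and $\log^2u$ are at most $u-1$ when $u\ge1$. So $\max\{l_j,l_j^2\}\le(\lambda'-\lambda)/\nu_j$. Also $\sum_jt_j^2/\nu_j^2\le5k$: the support of $x^w$ contributes at most $k$, and the other indices at most $4k$ by (14). Hence
$$\sum_j|t_jt_j'|\,l_j^2\le\sum_jt_j^2l_j^2+\sum_j|\xi_j||t_j|\,l_j^2\le5k(\lambda'-\lambda)^2+\sqrt{5k}\,(\lambda'-\lambda)\|\xi\| .$$
Since $\sqrt k(\lambda'-\lambda)\le\|\omega\|$, the right-hand side of (15) is at most $Cb^2\|\omega\|^2$. In particular $\|v\|\le C\|\omega\|$, and (10) yields
$$\|F(w)-F(w')\|^2=(1+O(b^2))\|w-w'\|^2 .$$
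If $c$ is small enough, $F$ has distortion at most $\beta$. Let $E$ be a Kirszbraun extension of $F^{-1}$. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Constants denoted by $\varepsilon_i$ depend only on $\varepsilon$.

**Statement 1.** Suppose $m<(c_\star^2-\varepsilon)N/\ell^2$. Write $\delta=\delta_\Sigma(\mu LA)$ and $\alpha=\sqrt{1-\delta^2}>0$. Let $\Pi$ be the orthogonal projection onto the range of $L$, which has dimension at most $m$. For $u\in\Sigma-\Sigma$, we have $\|u-\Pi u\|\le\|u-\mu LAu\|\le\delta\|u\|$. Hence
$$\alpha\|u\|\le\|\Pi u\|\le\|u\|. \tag{16}$$

Choose $z_0,z_1,\dots,z_N\in\Sigma$ within $\rho=\ell^{-p}$ of $0$ and of the basis vectors. Some basis vector has squared projection at most $m/N$. So (16) gives
$$\alpha\le\frac{\sqrt{m/N}+2\rho}{1-2\rho}.$$
We may increase $\beta$ to $1/\delta$. Then $a=\alpha/\delta\le(c_\star-\varepsilon_1)/\ell$ for some $\varepsilon_1>0$.

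Apply Proposition 3.1 to $\Pi$, with its two parameters fixed so small that the exponent is at least $(c_\star-\varepsilon_1)/a\ge\ell$. We obtain $m\log(2/\alpha)\ge\varepsilon_2N$. Since $\ell\ge\varepsilon\log N$, for large $N$ this implies
$$\alpha\le2\exp(-\varepsilon_3\ell^2)\le(48N)^{-2}.$$

It remains to exclude such a small $\alpha$. The matrix $U$ with columns $z_j-z_0$ satisfies $\|U-I\|_F^2\le4\rho^2N$. So $\|Uv\|\ge\|v\|/2$ on a subspace of dimension at least $N/2$. The simplex $\{v\ge0,\ \sum_jv_j\le1\}$ contains a ball of radius $1/(2N)$. Therefore the convex hull of the $z_j$ contains a ball of radius $1/(4N)$ and of dimension at least $N/2$.

This ball contains at least $(48N\alpha)^{-N/2}\ge\alpha^{-N/4}$ points that are $12\alpha$-separated. By Lemma 3.1(a), $P$ moves each of them by at most $2a\le4\alpha$. By (16), their images under $\Pi\circ P$ are $4\alpha^2$-separated. These images lie in a ball of radius $3$ and of dimension at most $m$, so there are at most $\alpha^{-3m}$ of them. Hence $m\ge N/12$, a contradiction.

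**Statement 2.** Choose $\varepsilon_4>0$ with $(c_\star+\varepsilon_4)^2\le c_\star^2+\varepsilon/2$, and set $a=(c_\star+\varepsilon_4)/\ell$. Apply Proposition 3.2 with parameters $(0,\varepsilon_4/2,p+1)$. For large $N$, the prior has model error at most $\ell^{-p}$ and complexity at most $N(k/N)^{\varepsilon_5}=o(m)$, for some $\varepsilon_5\in(0,1)$.

The matrix $A^+A$ is a uniformly random orthogonal projection of rank $m$. By (4), with probability tending to $1$,
$$\delta^2\le1-(1-o(1))\,m/N .$$
Hence $\delta^2\beta^2\le\delta^2+a^2\le1-\varepsilon/(4\ell^2)$.

**Statement 3.** Use Theorem 5.1 with $a=2C/\ell$, where $C$ is its constant. The complexity is at most $\sqrt{Nk}\,(1+\ell)=o(m)$. The same computation applies when $m\ge(4C^2+1)N/\ell^2$. ∎

### D.2 Proof of Proposition 4.1

We may assume that $\Sigma$ has at least two points. Define the seminorm
$$\|v\|_*=\sup\{\langle v,u\rangle/\|u\|:\ u\in\Sigma-\Sigma,\ u\ne0\}\le\|v\| .$$
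Given $z$, let $z^\perp$ be a nearest point of $\Sigma$, and let $r=z-z^\perp$. Every $x\in\Sigma$ satisfies $\|z^\perp-x\|^2\le2\langle z-x,z^\perp-x\rangle$. So
$$\|z^\perp-x\|\le2\|z-x\|_*,\qquad\|r\|_*\le3\|z-x\|_* .$$

If $\|r\|_*\le(a/\beta)\|r\|$, set $P(z)=z^\perp$. The restricted Lipschitz inequality holds at $z$, because
$$\|z-x\|^2\ge\|r\|^2-\frac{2a}{\beta}\|r\|\|z^\perp-x\|+\|z^\perp-x\|^2\ge\frac{\|z^\perp-x\|^2}{\beta^2}.$$
Otherwise, set $P(z)=P_0(z)$. Then $\|P(z)-z^\perp\|\le\beta\|r\|\le(\beta^2/a)\|r\|_*$.

Thus $(\Sigma,P)$ is a $\beta$-prior, and in both cases
$$\|P(z)-x\|\le\frac{16}{a}\|z-x\|_*\qquad(x\in\Sigma).$$
Suppose (4) holds with $\zeta=a/32$. From the identity
$$x_{n+1}-x=(I-A^TA)(P(x_n)-x)+A^T(y-Ax),$$
we get $\|x_{n+1}-x\|_*\le\zeta\|P(x_n)-x\|+2\|y-Ax\|$. Therefore
$$\|P(x_{n+1})-x\|\le\tfrac12\|P(x_n)-x\|+\frac{32}{a}\|y-Ax\| .$$
Iterating this inequality proves the claim. ∎
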